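# Self-Dictionary Pursuit under Gaussian Noise: The Optimal SNR for Counting Endmembers and Finding Pure Pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-dictionary sparse regression identifies the pure pixels of a hyperspectral image together with the number of endmembers. Its guarantees require the noise in each pixel to be shorter than the smallest singular value $\sigma_{\min}(\mathbf A)$ of the endmember matrix. This paper determines what is actually needed under white Gaussian noise of known variance $\sigma^2$. With $M$ bands and $L$ pixels, the number of endmembers is identifiable in every scene with pure pixels if and only if, up to absolute constants,
$$\sigma_{\min}^2(\mathbf A)\gtrsim\sigma^2\big(\sqrt{M\log L}+\log L\big).$$
The noise may thus be longer than $\sigma_{\min}(\mathbf A)$ by a factor of order $(M/\log L)^{1/4}$. We also find the threshold for exact recovery of the pure pixels. Both thresholds are attained by a greedy algorithm whose cost is nearly linear in $L$, for any number of endmembers, any condition number and any abundances. In contrast, the row-sparse self-dictionary formulation provably misses the first threshold even when solved exactly. So does every estimator based only on the sample mean and correlation matrix.

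## 1 Introduction

Hyperspectral unmixing (HU) must answer two questions about a scene: how many materials does it contain, and which pixels show them in pure form? The self-dictionary multiple measurement vector (SD-MMV) approach [1], [2] answers both at once, by seeking the fewest pixels whose convex hull approximates the data. It makes no assumption on how often a material occurs.

Fu, Ma, Chan and Bioucas-Dias [1] proved that SD-MMV succeeds when every noise vector is shorter than a certain fraction of $\sigma_{\min}(\mathbf A)$. They proved a similar result for their greedy algorithm SD-SOMP, which they linked to the successive projection algorithm (SPA). Their simulations use Gaussian noise, and they anticipated a much larger tolerance in practice than their worst-case bounds show.

A Gaussian noise vector has length about $\sigma\sqrt M$. Hence those bounds, like the other worst-case analyses of pure pixel search [3]–[7], say nothing until $\sigma_{\min}^2(\mathbf A)$ exceeds $\sigma^2M$. This paper finds the signal-to-noise ratio (SNR) that the problem really requires. The contributions are as follows.

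1. We prove lower bounds for all estimators. Counting the endmembers needs $\sigma_{\min}^2(\mathbf A)/\sigma^2\gtrsim\Phi(1)$. Finding a pixel of purity $1-\rho$ for each endmember needs $\sigma_{\min}^2(\mathbf A)/\sigma^2\gtrsim\Phi(\rho)$. Here
$$\Phi(\rho)=\frac{\sqrt{M\log L}}{\rho}+\frac{\log L}{\rho^2}.\tag{1}$$
We also show that two established families of methods cannot reach the first bound.

2. As the main result, we give a greedy self-dictionary algorithm that attains both bounds up to an absolute constant. There is no loss, even logarithmic, in the number of endmembers or in the condition number.

For counting endmembers when $\log L\ll M$, the picture is as follows.

| Method | Order of $\sigma_{\min}^2(\mathbf A)/\sigma^2$ | Status |
|---|---|---|
| Exact SD-MMV, or SD-SOMP [1] | $M$ | necessary (Theorem 2) |
| Second-order methods, e.g., HFC [8] and HySime [9] | $\sqrt{ML}$ | necessary (Theorem 2) |
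| Any estimator | $\sqrt{M\log L}$ | necessary (Theorem 1) |
| Algorithm 3 | $\sqrt{M\log L}$ | sufficient (Theorem 3) |

We should mention the closest earlier work. Jin *et al.* [10] go below $\sigma^2M$ by projecting onto an estimated signal subspace. They assume a known, slowly growing number of endmembers, $M=o(\sqrt L)$, and a well-conditioned abundance covariance, which excludes rare materials. Bhattacharyya, Kannan and Kumar [11] find the number of vertices when a prescribed fraction of the data lies near each one. Kuybeda, Malah and Barzohar [12] proposed testing the largest residual norm in order to count rare materials.

When *all* pixels are pure, the problem is one of clustering, and single linkage is known to succeed at squared separation of order $\sigma^2\Phi(1)$ [13]. Mixed pixels bring a different difficulty, since a pixel must now be compared with a convex hull. For general convex sets, such a test needs squared separation of order $\sigma^2M$, up to logarithms [14]. The main new ingredient below is a preconditioner that avoids this obstacle (Lemma 1). The other tools are credited where they are used.

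## 2 Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_k$ for a unit coordinate vector, $\mathbf 1$ for an all-one vector, and $\preceq$ for the semidefinite order. For pixel indices $i,j$, let $\mathbf d_{ij}=\mathbf e_i-\mathbf e_j\in\mathbb R^L$. Logarithms are natural. Running times count real arithmetic operations and random draws.

### 2.2 Problem Setup

The linear mixing model is
$$\mathbf x[n]=\mathbf A\mathbf s[n]+\mathbf v[n],\qquad n=1,\dots,L,$$
where $L\ge2$ and $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb R^{M\times N}$ has full column rank. The abundance vectors satisfy $\mathbf s[n]\ge\mathbf 0$ and $\mathbf 1^T\mathbf s[n]=1$. The matrices $\mathbf X$, $\mathbf S$ and $\mathbf V$ collect the corresponding columns. We call $(\mathbf A,\mathbf S)$ a *scene* and the unknown $N$ its *model order*. The following is assumed throughout.

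**Assumption 1.** The scene is deterministic, and every endmember $k$ has a pure pixel $p_k$, i.e., $\mathbf s[p_k]=\mathbf e_k$. The vectors $\mathbf v[n]$ are independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, with $\sigma>0$ known.

In particular, $N\le\min\{M,L\}$. Gaussian noise with a known nonsingular covariance reduces to this case by whitening.

**Definition 1.** For $0\le\rho\le1/4$, an index set is *$\rho$-complete* if it equals $\{n_1,\dots,n_N\}$ with $s_k[n_k]\ge1-\rho$ for all $k$. A $0$-complete set is called *complete*.

A $\rho$-complete set has exactly $N$ elements, so it reveals the model order. As in [1], let
$$d(\mathbf S)=\min\{\|\mathbf e_k-\mathbf s[n]\|_1:\ k,n\text{ such that }\mathbf s[n]\ne\mathbf e_k\}.$$
Since $\|\mathbf e_k-\mathbf s[n]\|_1=2(1-s_k[n])$, a $\rho$-complete set is complete whenever $2\rho<d(\mathbf S)$.

### 2.3 Self-Dictionary MMV

The robust SD-MMV problem of [1] minimizes the number of nonzero rows of $\mathbf C=[\mathbf c_1,\dots,\mathbf c_L]$:
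$$\min\ \|\mathbf C\|_{\rm row-0}\quad\text{s.t.}\quad\|\mathbf x[n]-\mathbf X\mathbf c_n\|\le\delta\ \ \forall n,\qquad\mathbf C\ge\mathbf 0,\quad\mathbf 1^T\mathbf C=\mathbf 1^T.\tag{2}$$
With a suitable $\delta$, its row support is complete if all noise norms are below $\sigma_{\min}(\mathbf A)\min\{1,d(\mathbf S)\}/8$ [1, Theorem 2]. Under Assumption 1 and for $d(\mathbf S)\le1$, this asks for $\sigma_{\min}^2(\mathbf A)\gtrsim\sigma^2(M+\log L)/d(\mathbf S)^2$.

SD-SOMP selects pixels one at a time. Its $\ell_\infty$ version takes the pixel farthest from the span of those already selected. It stops when all pixels (Rule 1), or the next selected pixel (Rule 2), lie within $\delta$ of the convex hull of the current selection.

## 3 Limits of Identification under Gaussian Noise

We begin with what no algorithm can do.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for all $L\ge32$, $2\le N\le\min\{M,L\}/2+1$, $0<\rho\le1/4$ and $g>0$.*

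1. *Suppose $g^2\le c\sigma^2\Phi(1)$. For every estimator of the model order, there is a scene of order $N-1$ or $N$, with $\sigma_{\min}(\mathbf A)\ge g$, on which it is correct with probability less than $2/3$.*
2. *Suppose $g^2\le c\sigma^2\Phi(\rho)$. For every estimator, even one that knows $N$, there is a scene of order $N$, with $\sigma_{\min}(\mathbf A)\ge g$ and $d(\mathbf S)=4\rho$, on which it returns a $\rho$-complete set with probability less than $2/3$.*

The proof is given in Appendix A. Two standard approaches need considerably more.

**Theorem 2.**

1. *Let $M\to\infty$ with $L\ge3$ and $\log L=o(M)$. For every choice of $\delta=\delta(M,L,\sigma)$, there are scenes with $\sigma_{\min}^2(\mathbf A)=\sigma^2M/8$ on which Problem (2) gives the wrong model order with probability tending to one. The same holds for SD-SOMP with either stopping rule.*
2. *There is an absolute constant $c>0$ with the following property. Let $M,L\ge2$ and $0<g^2\le c\sigma^2\sqrt{ML}$. Every model order estimator that depends only on $\mathbf X\mathbf 1$ and $\mathbf X\mathbf X^T$ is correct with probability less than $2/3$ on some scene with $\sigma_{\min}(\mathbf A)\ge g$.*

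The proof is given in Appendix B. By the first part, a better solver for (2) would not help. The way distances are measured has to change.

## 4 A Greedy Algorithm that Attains the Limits

The squared length of a noise vector is about $\sigma^2M$, but it fluctuates by only about $\sigma^2\sqrt M$. This suggests subtracting the mean noise contribution from the Gram matrix, as in regression with noisy covariates [15]. The subtraction leaves the products of signal and noise. These grow with $\max_k\|\mathbf a_k\|$, on which we have no bound. We therefore first shorten the long endmembers, taking care not to lose the separation of the short ones.

### 4.1 Preparation

Draw independent $M\times L$ standard Gaussian matrices $\mathbf F_1,\dots,\mathbf F_5$, with average $\bar{\mathbf F}$, and set
$$\mathbf X^{(i)}=\mathbf X/(\sqrt5\sigma)+\mathbf F_i-\bar{\mathbf F},\qquad i=1,\dots,5.$$
This device is known as data fission [16]. Corresponding entries of $\mathbf X^{(i)}$ and $\mathbf X^{(j)}$ have covariance $1/5+(1_{i=j}-1/5)$, so the five copies are independent. Renaming $\mathbf A/(\sqrt5\sigma)$ as $\mathbf A$, we have
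$$\mathbf x^{(i)}[n]=\mathbf y[n]+\mathbf v^{(i)}[n],\qquad\mathbf y[n]=\mathbf A\mathbf s[n],$$
with independent standard Gaussian noise. Given $0<\rho\le1/4$, define
$$r=5\sqrt{\log L},\qquad\nu=\sqrt M+r,\qquad\epsilon=\sqrt{r\nu},$$
$$\gamma=C_0\Big(\frac{\epsilon}{\sqrt\rho}+\frac r\rho\Big),\qquad\tau=\sqrt{\nu^2+\epsilon\gamma^2},\qquad\eta=\frac\gamma{6000},$$
where $C_0=10^{10}$. Note that $4\le r\le\epsilon\le\nu\le\tau$ and $\epsilon\le\gamma/C_0$. The lemmas of this section use the following hypothesis.

**Assumption 2.** After the rescaling, $\sigma_{\min}(\mathbf A)\ge\gamma$.

We need two known results.

**Fact 1** (Gaussian concentration [17], [18]). *Let $\mathbf v\sim\mathcal N(\mathbf 0,\mathbf I_M)$. Each of the following fails with probability at most $2e^{-r^2/2}$:*

- *(a) $|\mathbf u^T\mathbf v|\le r\|\mathbf u\|$, for a fixed $\mathbf u$;*
- *(b) $\|\mathbf v\|\le\nu$;*
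- *(c) $|\mathbf v^T\mathbf B\mathbf v-\operatorname{tr}\mathbf B|\le2r\nu$, for a fixed $\mathbf 0\preceq\mathbf B\preceq\mathbf I$;*
- *(d) $\operatorname{dist}(\mathbf v,\mathcal K)\le r$, for a fixed closed set $\mathcal K$ of Gaussian measure at least $1/2$.*

By our choice of $r$, any $5L^2$ instances of Fact 1 hold together with probability at least $1-L^{-4}$.

**Fact 2** (Khachiyan [19], applied in the span of the points). *Given $\mathbf x_1,\dots,\mathbf x_L\in\mathbb R^M$, one can compute in time $L\cdot{\rm poly}(M,\log L)$ a probability vector $\boldsymbol\pi$ such that $\mathbf x_n\mathbf x_n^T\preceq2M\sum_j\pi_j\mathbf x_j\mathbf x_j^T$ for all $n$.*

### 4.2 Preconditioning by Regularized SD-SOMP

Ellipsoidal preconditioning for pure pixel search is due to Gillis and Vavasis [4]; see also Mizutani [5]. Their analyses need noise shorter than $\sigma_{\min}(\mathbf A)$. Here an ellipsoid serves only to start a greedy pursuit.

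> **Algorithm 1: Regularized SD-SOMP**
>
> 1. Apply Fact 2 to the columns of $\mathbf X^{(1)}$. Set $t=0$, $\Lambda_0=\varnothing$ and
> $$\boldsymbol\Sigma_0=\tau^2\mathbf I+\frac{\tau^2}{\gamma^2}\sum_n\pi_n\mathbf x^{(1)}[n]\mathbf x^{(1)}[n]^T.$$
> 2. For $n\notin\Lambda_t$, compute $q_t(n)=\mathbf x^{(2)}[n]^T\boldsymbol\Sigma_t^{-1}\mathbf x^{(2)}[n]-\operatorname{tr}\boldsymbol\Sigma_t^{-1}$.
> 3. If no score exceeds $100$, output $\mathbf W=\tau\boldsymbol\Sigma_t^{-1/2}$.
> 4. Otherwise let $n_t$ maximize $q_t$, with ties going to the smallest index. Set $\Lambda_{t+1}=\Lambda_t\cup\{n_t\}$ and $\boldsymbol\Sigma_{t+1}=\boldsymbol\Sigma_t+\mathbf x^{(3)}[n_t]\mathbf x^{(3)}[n_t]^T$. Increase $t$ and return to Step 2.

The quadratic form in Step 2 is the optimal value of a ridge regression on the selected pixels, in the metric $\boldsymbol\Sigma_0^{-1}$. It replaces the orthogonal residual of $\ell_\infty$ SD-SOMP.

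**Lemma 1.** *With probability at least $1-L^{-4}$, Algorithm 1 makes at most $N$ selections, and its output satisfies*
$$\mathbf W\preceq\mathbf I,\qquad\max_k\|\mathbf W\mathbf a_k\|\le11\tau,\qquad\|\mathbf W\mathbf A\mathbf z\|\ge\frac\gamma3\|\mathbf z\|_\infty\quad\forall\mathbf z\in\mathbb R^N.\tag{3}$$

The proof is given in Appendix C. The selected pixels need not be pure, and weak endmembers may be missed altogether. What matters is that no endmember contributes much to many selected pixels, because this keeps each endmember from being shrunk too far.

### 4.3 Pursuit on the Debiased Gram Matrix

Let
$$\tilde{\mathbf X}=\mathbf W\mathbf X^{(4)},\qquad\mathbf Z=\mathbf W\mathbf A\mathbf S,\qquad\mathbf G=\tilde{\mathbf X}^T\tilde{\mathbf X}-\operatorname{tr}(\mathbf W^2)\mathbf I,$$
and put $f(\mathbf b)=\mathbf b^T\mathbf G\mathbf b$. Entries of $\mathbf G$ are computed only when needed.

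**Lemma 2.** *Condition on a $\mathbf W$ satisfying (3). With probability at least $1-L^{-4}$, every column of $\tilde{\mathbf X}-\mathbf Z$ has norm at most $\nu$, and for all $\mathbf b,\mathbf c$ with $\|\mathbf b\|_1,\|\mathbf c\|_1\le3$,*
$$\big|f(\mathbf b)-\|\mathbf Z\mathbf b\|^2\big|\le6\eta\|\mathbf Z\mathbf b\|+9\eta^2,\tag{4}$$
$$\big|\mathbf b^T\mathbf G\mathbf c-(\tilde{\mathbf X}\mathbf b)^T\mathbf Z\mathbf c\big|\le3\eta\|\mathbf Z\mathbf b\|+9\eta^2.\tag{5}$$

The proof is given in Appendix D. Although $f$ need not be convex, a variant of Gilbert's greedy iteration [20] suffices for our tests. Put $f_0=(15\eta)^2$ and $D=36\max_n\|\tilde{\mathbf x}[n]\|^2$.

> **Algorithm 2: Pursuit$(\mathcal C)$**, for a finite nonempty set $\mathcal C\subset\mathbb R^L$ of vectors of $\ell_1$ norm at most $3$
>
> Start from any $\mathbf b\in\mathcal C$ and repeat:
>
> 1. If $f(\mathbf b)\le f_0$, return (*near*, $\mathbf b$).
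> 2. Choose $\mathbf c\in\mathcal C$ minimizing $\mathbf b^T\mathbf G\mathbf c$. If $\mathbf b^T\mathbf G\mathbf c\ge f(\mathbf b)/2$, return (*far*, $\mathbf b$).
> 3. Replace $\mathbf b$ by $\mathbf b+\frac{f(\mathbf b)}{2D}(\mathbf c-\mathbf b)$.

**Lemma 3.** *Suppose the conclusions of Lemmas 1 and 2 hold. Then Algorithm 2 returns some $\mathbf b\in\operatorname{conv}\mathcal C$ after fewer than $J=\lceil D^2/f_0^2\rceil+2$ updates, and $J\le{\rm poly}(M,\log L)$. Moreover:*

1. *If the answer is* near*, then $\|\mathbf S\mathbf b\|_\infty\le0.01$.*
2. *If the answer is* far*, then $\mathbf u=\mathbf W\tilde{\mathbf X}\mathbf b$ satisfies $\|\mathbf u\|\le1.25\sqrt{f(\mathbf b)}+3\nu$. Also,*
$$\mathbf u^T\mathbf A\mathbf S\mathbf c\ge f(\mathbf b)/5>0\tag{6}$$
*whenever $\|\mathbf c\|_1\le3$ and $\mathbf b^T\mathbf G\mathbf c\ge f(\mathbf b)/2$. This includes every $\mathbf c\in\operatorname{conv}\mathcal C$.*

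The proof is given in Appendix E.

### 4.4 Identifying the Model Order and the Pure Pixels

The full algorithm shortlists a few pixels, counts the endmembers on the shortlist, and then scans the image with one linear filter per endmember. The shortlist uses Clarkson's reweighting method [21]. The count adapts the robust loner test of Arora, Ge, Kannan and Moitra [6], with slack taken from the dictionary itself: given a shortlist $\Gamma$, write
$$\mathcal C^{\omega}=\{\mathbf c+\omega\mathbf d_{lm}:\mathbf c\in\mathcal C,\ l,m\in\Gamma\}.$$

> **Algorithm 3: Debiased self-dictionary pursuit**, with input $\mathbf X,\sigma,\rho$
>
> 1. *Precondition.* Form the five copies and run Algorithm 1.
> 2. *Shortlist.* Give each pixel weight one, and repeat the following round. Let $\Gamma$ consist of $B=\lceil2M(J+10)\log(ML)\rceil$ independent draws, with probabilities proportional to the weights. For each pixel $n$, run Pursuit$(\{\mathbf d_{nj}:j\in\Gamma\})$. If all answers are *near*, keep $\Gamma$ and go to Step 3. Otherwise take one $n$ with answer (*far*, $\mathbf b$), and double the weights of the pixels in
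> $$K(n,\mathbf b)=\{j\le L:\mathbf b^T\mathbf G\mathbf d_{nj}<f(\mathbf b)/2\}.$$
> 3. *Count.* For $i\le j$ in $\Gamma$, declare $i$ and $j$ neighbors, written $i\sim j$ or $j\sim i$, if Pursuit$(\{\mathbf d_{ij}\}^{0.1})$ answers *near*. Call $i\in\Gamma$ a *loner* if $\mathcal N_i=\{\mathbf d_{ij}:j\in\Gamma,\ j\not\sim i\}$ is empty or Pursuit$(\mathcal N_i^{0.02})$ answers *far*. Choose one index from each connected component of the neighbor graph on the loners. Call these $i_1,\dots,i_{\hat N}$.
> 4. *Purify.* If $\hat N=1$, output $\{i_1\}$. Otherwise, for each $k$, let $\mathbf b_k$ be returned by Pursuit$(\{\mathbf d_{i_ki_j}:j\ne k\}^{0.5})$, and set
> $$\mathbf u_k=\mathbf W\tilde{\mathbf X}\mathbf b_k,\qquad\hat n_k=\arg\max_{n\le L}\mathbf u_k^T\mathbf x^{(5)}[n].$$
> Output $\{\hat n_1,\dots,\hat n_{\hat N}\}$.

We state the main result in the original units.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds, $0<\rho\le1/4$, and*
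$$\sigma_{\min}^2(\mathbf A)\ge C\sigma^2\left(\frac{\sqrt{M\log L}}{\rho}+\frac{\log L}{\rho^2}\right).$$
*Then, with probability at least $1-L^{-2}$, Algorithm 3 stops in time $L\cdot{\rm poly}(M,\log L)$ and outputs a $\rho$-complete set. In particular, $\hat N=N$.*

The proof is given in Appendix F. Taking $\rho=1/4$ and $\rho=d/4$ in Theorems 1 and 3 gives the two thresholds.

**Corollary 1.** *Let $M\ge2$, $L\ge32$ and $0<d\le1$. Consider the smallest lower bound on $\sigma_{\min}^2(\mathbf A)/\sigma^2$ under which some estimator succeeds with probability at least $2/3$ on every scene. Up to absolute constants, it equals*

1. *$\sqrt{M\log L}+\log L$, for identifying the model order;*
2. *$\sqrt{M\log L}/d+(\log L)/d^2$, for identifying a complete set in scenes with $d(\mathbf S)\ge d$.*

*Both are attained in time nearly linear in $L$.*

**Remark 1.** The lower bound for pure pixel identification holds when $N$ is known, while Algorithm 3 does not know $N$. Thus, in the range of Theorem 1, neither knowledge of the model order nor unlimited computation improves the required SNR by more than a constant factor.

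**Remark 2.** The constants were chosen for easy verification. They are far too large to give a numerical guarantee for current sensors, and we make no empirical claim. The thresholds are also uniform over abundances. Scenes in which every material is plentiful can be easier [10].

## 5 Conclusion

We have determined, up to absolute constants, the SNR needed to count endmembers and to find pure pixels under white Gaussian noise. When $\log L\ll M$, counting is possible well below the level that row-sparse self-dictionary regression needs. A regularized and debiased greedy pursuit attains both limits. The exact constants and the case of unknown noise covariance remain open.

## Appendix

### A. Proof of Theorem 1

We use the standard second-moment and Fano methods [22]. If a standard Gaussian array is shifted by an independent bounded random array $\boldsymbol\Theta$, the $\chi^2$ divergence from the unshifted law satisfies
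$$1+\chi^2=\mathbb E\exp\langle\boldsymbol\Theta,\boldsymbol\Theta'\rangle,\tag{7}$$
where $\boldsymbol\Theta'$ is an independent copy. If $\chi^2\le1/16$, the total variation distance is at most $1/8$. Every test then succeeds with probability at most $9/16$ under one of the two laws.

*Step 1: the scenes.* Take $\sigma=1$. Put $m=M-N+1\ge M/2$ and $L_1=L-N+1\ge L/2$. For $0<\mu\le1$ and $\boldsymbol\theta$ supported on the last $m$ bands, let
$$\mathbf a_1=2g\mathbf e_1+\mu\boldsymbol\theta,\qquad\mathbf a_2=2g\mathbf e_1-(1-\mu)\boldsymbol\theta,\qquad\mathbf a_k=2g\mathbf e_{k-1}\quad(3\le k\le N).$$
The last $N-1$ pixels are pure pixels of endmembers $2,\dots,N$. One pixel $j$, uniform among the first $L_1$, is a pure pixel of endmember 1. All other pixels have abundances $(1-\mu,\mu,0,\dots,0)$, and hence mean $2g\mathbf e_1$.

The matrix $\left[\begin{smallmatrix}1&1\\ \mu&\mu-1\end{smallmatrix}\right]$ has determinant $-1$ and Frobenius norm at most $\sqrt3$. Its smallest singular value is therefore at least $1/\sqrt3$. It follows that $\sigma_{\min}(\mathbf A)\ge g$ whenever $\|\boldsymbol\theta\|\ge2g$.

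*Step 2: the model order.* Let $\mu=1$ and $E=4g^2$. Give $\boldsymbol\theta$ independent, equally likely entries $\pm\sqrt{E/m}$. Compare with the data for $\boldsymbol\theta=\mathbf 0$, which come from a scene with $N-1$ orthogonal endmembers of norm $2g$. By (7),
$$\chi^2=\frac{\cosh(E/m)^m-1}{L_1}\le\frac{\exp(\min\{E^2/(2m),E\})-1}{L_1}.$$
The hypothesis gives $E\le8c\sqrt{M\log L}$ or $E\le8c\log L$. For small $c$, the minimum is thus at most $(\log L)/5$. Hence $\chi^2\le2(L^{1/5}-1)/L\le1/16$, which proves part 1.

*Step 3: the pure pixels.* Let $\mu=2\rho$. Then $d(\mathbf S)=4\rho$, and the only $\rho$-complete set consists of $j$ and the last $N-1$ pixels. Now put $E=1600g^2$ and $t=E/m$, and give $\boldsymbol\theta$ independent $\mathcal N(0,t)$ entries. The Chernoff bound gives
$$\Pr(\|\boldsymbol\theta\|<2g)\le(e/400)^{m/2}<0.1.$$

Let $P_j$ be the law of the data given $j$. Let $P_*$ be the law obtained by deleting $\mu\boldsymbol\theta$ from pixel $j$; it does not depend on $j$. The two laws differ only on the pair formed by pixel $j$ and the pure pixel of endmember 2, in the last $m$ bands. With $x=t\mu^2$ and $y=t(1-\mu)^2$, the respective covariances of this pair in each such band are
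$$\begin{bmatrix}1+x&-\sqrt{xy}\\-\sqrt{xy}&1+y\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}1&0\\0&1+y\end{bmatrix}.$$
Using $\log z\ge1-1/z$ and $x+y\le t$, we obtain
$$\mathrm{KL}(P_j\|P_*)=\frac m2\Big(x-\log\frac{1+x+y}{1+y}\Big)\le\frac m2\cdot\frac{x(x+y)}{1+x+y}\le2\rho^2\min\{E^2/m,E\}.$$
For small $c$, this is at most $(\log L)/20$. By Fano's inequality, $j$ is recovered with probability at most
$$\frac{(\log L)/20+\log2}{\log(L/2)}<\frac13.$$
Conditional on $\|\boldsymbol\theta\|\ge2g$, the probability is less than $(1/3)/0.9$. Some admissible scene does no better than this average. ∎

### B. Proof of Theorem 2

Take $\sigma=1$.

*Part 1.* Let $g^2=M/8$. Consider a scene with $\mathbf A=g\mathbf e_1$ and a scene with $\mathbf A=g[\mathbf e_1,\mathbf e_2,\mathbf e_3]$. By Gaussian concentration and $\log L=o(M)$, the following hold uniformly over distinct $i,j,n$, with probability tending to one:
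$$\|\mathbf x[i]-\mathbf x[j]\|^2=2M+o(M)\quad\text{in the first scene},$$
$$\big\|\mathbf x[n]-\tfrac12(\mathbf x[i]+\mathbf x[j])\big\|^2\le2g^2+\tfrac32M+o(M)=\tfrac74M+o(M)\quad\text{in the second}.$$
If $\delta^2<1.9M$, no pixel of the first scene is within $\delta$ of another. Then (2) and SD-SOMP both return at least two pixels. If $\delta^2\ge1.9M$, the segment between any two pixels of the second scene is within $\delta$ of every pixel. Then both return at most two. Here we used that the first three selections of SD-SOMP are almost surely distinct.

*Part 2.* Use the scenes of Step 2 in Appendix A, with $N=2$ and $j=1$. Let $\mathbf O$ be uniform among the orthogonal matrices that fix $\mathbf 1$. Replacing $\mathbf X$ by $\mathbf X\mathbf O$ changes neither $\mathbf X\mathbf 1$ nor $\mathbf X\mathbf X^T$, and it preserves the law for $\boldsymbol\theta=\mathbf 0$.

The shift becomes $\boldsymbol\theta\mathbf h^T$, where $\mathbf h=\mathbf 1/L+\sqrt{1-1/L}\,\boldsymbol\xi$ and $\boldsymbol\xi$ is uniform on the unit sphere of $\mathbf 1^\perp$. We have $(\mathbf h^T\mathbf h')^2\le2/L^2+2(\boldsymbol\xi^T\boldsymbol\xi')^2$. The even moments of $\boldsymbol\xi^T\boldsymbol\xi'$ are at most those of $\mathcal N(0,1/(L-1))$. Thus, for small $c$, (7) gives
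$$1+\chi^2\le\mathbb E\exp\frac{E^2(\mathbf h^T\mathbf h')^2}{2m}\le e^{E^2/(mL^2)}\Big(1-\frac{2E^2}{m(L-1)}\Big)^{-1/2}\le\frac{17}{16}.\qquad∎$$

### C. Proof of Lemma 1

Write
$$\|\mathbf y\|_{(t)}^2=\mathbf y^T\boldsymbol\Sigma_t^{-1}\mathbf y,\qquad R_t=\max_k\|\mathbf a_k\|_{(t)}=\max_n\|\mathbf y[n]\|_{(t)}.$$
These quantities are nonincreasing in $t$. Since $\boldsymbol\Sigma_t\succeq\tau^2\mathbf I$, we have $\|\mathbf y\|_{(t)}\le\|\mathbf y\|/\tau$ and $\mathbf W\preceq\mathbf I$.

Put $\alpha=\epsilon/\gamma\le10^{-10}$ and $\lambda=r/\tau\le\alpha$. Let $\mathbf w_k^T$ be the $k$th row of the pseudo-inverse of $\mathbf A$. Then $\|\mathbf w_k\|\le1/\gamma$ and $\mathbf w_k^T\mathbf y[n]=s_k[n]$. Let $T$ be the number of selections.

*Step 1: the random events.* We claim that the following hold together with probability at least $1-L^{-4}$:
$$\|\mathbf v^{(1)}[n]\|\le\nu,\qquad\|\mathbf v^{(3)}[n]\|\le\nu,\qquad|\mathbf w_k^T\mathbf v^{(1)}[n]|\le\alpha\qquad\forall n,k;\tag{8}$$
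$$\big|q_t(n)-\|\mathbf y[n]\|_{(t)}^2\big|\le2\lambda\big(\|\mathbf y[n]\|_{(t)}+1\big)\qquad\forall t\le T,\ n\notin\Lambda_t;\tag{9}$$
$$\sum_{t<\min\{T,M\}}\big(\mathbf w_k^T\mathbf v^{(3)}[n_t]\big)^2\le\nu^2/\gamma^2\qquad\forall k.\tag{10}$$
The bounds in (8) follow from Fact 1(a),(b).

For (9), fix $n$ and run the loop with pixel $n$ barred from selection. This produces at most $L$ matrices, all independent of $\mathbf v^{(2)}[n]$. The barred run agrees with the actual run for as long as $n$ has not been selected. For each matrix $\boldsymbol\Sigma$ of the barred run, Fact 1(a),(c) gives, with $\mathbf y=\mathbf y[n]$ and $\mathbf v=\mathbf v^{(2)}[n]$,
$$|2\mathbf y^T\boldsymbol\Sigma^{-1}\mathbf v|\le2\lambda(\mathbf y^T\boldsymbol\Sigma^{-1}\mathbf y)^{1/2},\qquad|\mathbf v^T\boldsymbol\Sigma^{-1}\mathbf v-\operatorname{tr}\boldsymbol\Sigma^{-1}|\le2r\nu/\tau^2\le2\lambda.$$
Adding these gives (9).

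For (10), note that $n_t$ is chosen before column $n_t$ of $\mathbf X^{(3)}$ is read, and no index is chosen twice. The sequence $\mathbf v^{(3)}[n_0],\mathbf v^{(3)}[n_1],\dots$, continued by fresh Gaussian vectors after the loop stops, is therefore i.i.d. standard Gaussian. Apply Fact 1(b) to its first $M$ projections on $\mathbf w_k/\|\mathbf w_k\|$.

We have used at most $3L^2+3L\le5L^2$ instances of Fact 1, which proves the claim. The rest of the proof is deterministic.

*Step 2: the start and the end.* Fact 2 and (8) give $R_0\le1+\sqrt{2M}\gamma/\tau$. Since $\tau^2\ge\epsilon\gamma^2\ge4\gamma^2$ and $r\sqrt M\le\epsilon^2$, it follows that
$$R_0\le\nu\le\epsilon^2/4,\qquad\lambda R_0\le\alpha+\frac{\sqrt2\,\epsilon^2\gamma}{\epsilon\gamma^2}\le3\alpha.\tag{11}$$
If $n\in\Lambda_t$, then $\mathbf x^{(3)}[n]\mathbf x^{(3)}[n]^T\preceq\boldsymbol\Sigma_t$, so
$$\|\mathbf y[n]\|_{(t)}\le1+\nu/\tau\le2.\tag{12}$$
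At termination, every unselected pixel has score at most $100$. Hence $R_T\le11$ by (9) and (12). This is the second bound in (3).

*Step 3: one selection.* Fix $t<T$, and write $\mathbf y=\mathbf y[n_t]$ and $s_k=s_k[n_t]$. Since $q_t(n_t)>100$, (9) gives $R_t>9$. By (12), a pure pixel attaining $R_t$ is still unselected. Comparing its score with that of $n_t$ gives
$$R_t^2-\|\mathbf y\|_{(t)}^2\le4\lambda(R_t+1)\le5\lambda R_t.$$
Define
$$\Delta_k=\|\mathbf a_k-\mathbf y\|_{(t)}^2+\big(R_t^2-\|\mathbf a_k\|_{(t)}^2\big),$$
a sum of two nonnegative terms. Since $\mathbf y=\sum_ks_k\mathbf a_k$,
$$\sum_ks_k\Delta_k=R_t^2-\|\mathbf y\|_{(t)}^2\le5\lambda R_t.\tag{13}$$
The definition of $\Delta_k$, together with (12) at time $t+1$, also gives
$$\|\mathbf a_k\|_{(t)}^2\ge R_t^2-\Delta_k,\qquad\|\mathbf a_k\|_{(t+1)}\le2+\sqrt{\Delta_k}.\tag{14}$$

By (11) and (13), some $k$ has $\Delta_k\le15\alpha\le1$. For this $k$, (14) gives $\|\mathbf a_k\|_{(t)}>3\ge\|\mathbf a_k\|_{(t+1)}$. This can happen only once for each $k$. Hence $T\le N\le M$.

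*Step 4: no endmember is used too often.* Fix $k$, and call a time $t<T$ *heavy* if $s_k[n_t]>5\lambda$. At a heavy time, (13) gives $\Delta_k\le R_t$. By (14),
$$\|\mathbf a_k\|_{(t)}\ge R_t-1,\qquad\|\mathbf a_k\|_{(t+1)}\le2+\sqrt{R_t}.$$
Thus, if $t<t'$ are both heavy,
$$R_{t'}\le3+\sqrt{R_t}\le\big(\sqrt{R_t}-\tfrac12\big)^2,$$
where the last inequality uses $R_t>9$. By (11), there are at most $2\sqrt{R_0}\le\epsilon$ heavy times. Since $\lambda^2M\le\epsilon^4/(\epsilon\gamma^2)=\alpha^2\epsilon$, we obtain
$$\sum_{t<T}s_k[n_t]^2\le\epsilon+25\lambda^2M\le2\epsilon.\tag{15}$$

*Step 5: separation is preserved.* Combine (8), (10) and (15), and recall that $\tau^2/\gamma^2=\nu^2/\gamma^2+\epsilon$. This gives
$$\mathbf w_k^T\boldsymbol\Sigma_T\mathbf w_k\le\frac{\tau^2}{\gamma^2}+\frac{\tau^2}{\gamma^2}(1+\alpha)^2+4\epsilon+\frac{2\nu^2}{\gamma^2}\le\frac{9\tau^2}{\gamma^2}.$$
Thus $\|\mathbf W^{-1}\mathbf w_k\|\le3/\gamma$. Since $z_k=(\mathbf W^{-1}\mathbf w_k)^T\mathbf W\mathbf A\mathbf z$, the last bound in (3) follows. ∎

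### D. Proof of Lemma 2

The matrix $\mathbf W$ is independent of $\mathbf V^{(4)}$. Write $\mathbf v_n=\mathbf v^{(4)}[n]$ and $\boldsymbol\Xi=\mathbf W\mathbf V^{(4)}$. Then $\tilde{\mathbf X}=\mathbf Z+\boldsymbol\Xi$ and
$$\mathbf G=\mathbf Z^T\mathbf Z+\mathbf Z^T\boldsymbol\Xi+\boldsymbol\Xi^T\mathbf Z+\mathbf H,\qquad\mathbf H=\boldsymbol\Xi^T\boldsymbol\Xi-\operatorname{tr}(\mathbf W^2)\mathbf I.$$
Fact 1(b) gives $\|\mathbf v_n\|\le\nu$, and Fact 1(c) gives $|H_{nn}|\le2\epsilon^2$. For $i\ne j$, Fact 1(a) applied conditionally on $\mathbf v_i$ gives $|H_{ij}|\le r\|\mathbf v_i\|\le\epsilon^2$.

For the cross terms, let $\beta=11\tau\sqrt{2\log(4N)}$ and
$$\mathcal K=\{\mathbf v:|\mathbf a_k^T\mathbf W^2\mathbf v|\le\beta\ \ \forall k\}.$$
By (3) and a union bound, $\mathcal K$ has Gaussian measure at least $1/2$. By Fact 1(d), each $\mathbf v_n$ is a point of $\mathcal K$ plus a vector of norm at most $r$. Since $\|\mathbf S\mathbf b\|_1\le\|\mathbf b\|_1$, we obtain, for all $\mathbf b,\mathbf c$,
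$$|(\mathbf Z\mathbf b)^T\boldsymbol\Xi\mathbf c|\le\big(r\|\mathbf Z\mathbf b\|+\beta\|\mathbf b\|_1\big)\|\mathbf c\|_1.\tag{16}$$
Fewer than $5L^2$ instances of Fact 1 have been used.

Now $\log(4N)\le\log(4L)\le r^2$, and also $\log(4N)\le2\log(2\nu)\le2\sqrt{2\nu}\le2\epsilon$. Therefore
$$\beta^2=242(\nu^2+\epsilon\gamma^2)\log(4N)\le242(\epsilon^4+2\epsilon^2\gamma^2)\le(23\epsilon\gamma)^2.$$
It follows that $2\beta+2\epsilon^2\le48\epsilon\gamma\le\eta^2$. We also have $r\le\eta$. To obtain (4) and (5), apply (16) and the entrywise bound on $\mathbf H$ to the identities
$$f(\mathbf b)-\|\mathbf Z\mathbf b\|^2=2(\mathbf Z\mathbf b)^T\boldsymbol\Xi\mathbf b+\mathbf b^T\mathbf H\mathbf b,$$
$$\mathbf b^T\mathbf G\mathbf c-(\tilde{\mathbf X}\mathbf b)^T\mathbf Z\mathbf c=(\mathbf Z\mathbf b)^T\boldsymbol\Xi\mathbf c+\mathbf b^T\mathbf H\mathbf c.\qquad∎$$

### E. Proof of Lemma 3

Since $\mathbf G\preceq\tilde{\mathbf X}^T\tilde{\mathbf X}$, any $\mathbf b,\mathbf c\in\operatorname{conv}\mathcal C$ satisfy $f(\mathbf b)\le D/4$ and $f(\mathbf c-\mathbf b)\le D$. Write $f=f(\mathbf b)$. The step size $h=f/(2D)$ lies in $(0,1)$, so the iterates stay in $\operatorname{conv}\mathcal C$. After an update, the value is at most
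$$f+2h(f/2-f)+h^2D=f-\frac{f^2}{4D}<f-\frac{f_0^2}{4D}.$$
There are thus at most $D^2/f_0^2+1$ updates. Also $D\le36(12\tau)^2$, so $D/f_0=O(\tau^2/\gamma^2)=O(\nu^2)$. This bounds $J$.

By (4), the returned vector satisfies
$$\|\mathbf Z\mathbf b\|\le3\eta+\sqrt{f+18\eta^2}.$$
If the answer is *near*, this is at most $20\eta$. Then (3) gives $\|\mathbf S\mathbf b\|_\infty\le60\eta/\gamma=0.01$.

If the answer is *far*, then $\eta<\sqrt f/15$, so $\|\mathbf Z\mathbf b\|\le1.25\sqrt f$. Hence $\|\mathbf u\|\le\|\tilde{\mathbf X}\mathbf b\|\le1.25\sqrt f+3\nu$. Finally, (5) gives
$$\mathbf u^T\mathbf A\mathbf S\mathbf c=(\tilde{\mathbf X}\mathbf b)^T\mathbf Z\mathbf c\ge\frac f2-\frac f4-\frac f{25}\ge\frac f5.\qquad∎$$

### F. Proof of Theorem 3

We have $\gamma^2\le100C_0^2\Phi(\rho)$, so the choice $C=500C_0^2$ ensures Assumption 2. Condition on the first four copies, and assume the conclusions of Lemmas 1 and 2.

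*Step 1: the shortlist is found quickly.* Consider a set $K(n,\mathbf b)$ whose weights are doubled. It is disjoint from $\Gamma$, by the definition of *far*. It also contains one of $p_1,\dots,p_N$. Otherwise $\mathbf c=\sum_ks_k[n]\mathbf d_{np_k}$ would satisfy $\mathbf b^T\mathbf G\mathbf c\ge f(\mathbf b)/2$ and $\mathbf S\mathbf c=\mathbf 0$, contradicting (6).

The vector $\mathbf b$ is determined by $n$ and a sequence of at most $J$ pixel indices. All possible sets $K(n,\mathbf b)$ therefore belong to a fixed family of size at most $L^{J+2}$. In any one round, the probability that $\Gamma$ misses some member of relative weight above $1/(2M)$ is at most
$$L^{J+2}e^{-B/(2M)}\le M^{-1}L^{-8}.$$
So, except with probability $7L^{-7}\le L^{-4}$, this happens in none of the first $\lfloor6M\log L\rfloor+1\le7ML$ rounds.

Suppose that $m$ of these rounds end with a doubling. The total weight is then at most $Le^{m/(2M)}$, while some $p_k$ has weight at least $2^{m/N}\ge2^{m/M}$. Hence $m<6M\log L$, and the loop ends within these rounds.

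When it ends, the answer for $n=p_k$ is *near*. By Lemma 3, a convex combination of the numbers $s_k[j]$, $j\in\Gamma$, is at least $0.99$. Thus, for each $k$, there is an index $g_k\in\Gamma$ with $s_k[g_k]\ge0.99$.

*Step 2: the effect of slack.* Let $\mathcal D=\operatorname{conv}\{\mathbf d_{lm}:l,m\in\Gamma\}$. This is the set of zero-sum vectors supported on $\Gamma$ with $\ell_1$ norm at most $2$.

The matrix $\mathbf U=[\mathbf s[g_1],\dots,\mathbf s[g_N]]$ satisfies $\mathbf 1^T\mathbf U=\mathbf 1^T$ and $\|(\mathbf U-\mathbf I)\mathbf z\|_1\le0.02\|\mathbf z\|_1$. So $\mathbf U^{-1}$ exists, preserves sums, and at most doubles $\ell_1$ norms. Consequently,
$$\{\mathbf z:\mathbf 1^T\mathbf z=0,\ \|\mathbf z\|_1\le1\}\subseteq\mathbf S\mathcal D\subseteq[-1,1]^N.\tag{17}$$

Let $\mathcal C$ be a nonempty set of vectors $\mathbf d_{ij}$, and let $0<\omega\le1/2$. The elements of $\mathcal C^\omega$ have $\ell_1$ norm at most $3$, and $\operatorname{conv}\mathcal C^\omega=\operatorname{conv}\mathcal C+\omega\mathcal D$. Lemma 3 and (17) give two properties of Pursuit$(\mathcal C^\omega)$.

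- **(P1)** If some $\mathbf c\in\operatorname{conv}\mathcal C$ has $\|\mathbf S\mathbf c\|_1\le\omega$, the answer is *near*. Indeed, $\mathbf S$ then maps a point of $\operatorname{conv}\mathcal C^\omega$ to zero, which rules out (6).
- **(P2)** If the answer is *near*, some $\mathbf c\in\operatorname{conv}\mathcal C$ has $\|\mathbf S\mathbf c\|_\infty\le\omega+0.01$.

*Step 3: the count is correct.* By (P1) and (P2),
$$\|\mathbf s[i]-\mathbf s[j]\|_1\le0.1\ \Longrightarrow\ i\sim j\ \Longrightarrow\ \|\mathbf s[i]-\mathbf s[j]\|_\infty\le0.11.\tag{18}$$

First, each $g_k$ is a loner. If $j\not\sim g_k$, then (18) gives $0.1<2(1-s_k[j])+0.02$, that is, $s_k[j]<0.96$. Every $\mathbf c\in\operatorname{conv}\mathcal N_{g_k}$ thus has $(\mathbf S\mathbf c)_k>0.03$, and (P2) excludes the answer *near*.

Second, each loner $i$ is a neighbor of some $g_k$. Otherwise $\mathbf c=\sum_ks_k[i]\mathbf d_{ig_k}$ lies in $\operatorname{conv}\mathcal N_i$, and
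$$\|\mathbf S\mathbf c\|_1=\Big\|\sum_ks_k[i]\big(\mathbf e_k-\mathbf s[g_k]\big)\Big\|_1\le0.02.$$
Then (P1) forces the answer *near*, a contradiction.

By (18), a neighbor of $g_k$ has $k$th abundance at least $0.88$. For $k\ne l$, a neighbor of $g_k$ and a neighbor of $g_l$ therefore differ by at least $0.76$ in that abundance. They are neither equal nor adjacent. The graph on the loners thus has exactly $N$ components. After relabeling, $s_k[i_k]\ge0.88$ for all $k$.

*Step 4: the output is $\rho$-complete.* If $N=1$, every pixel is pure. Let $N\ge2$ and fix $k$. Every $\mathbf c\in\operatorname{conv}\{\mathbf d_{i_ki_j}:j\ne k\}$ has $(\mathbf S\mathbf c)_k\ge0.76>0.51$. By (P2), the answer in Step 4 of Algorithm 3 is *far*. In particular, $f=f(\mathbf b_k)>f_0=(\gamma/400)^2$.

For $j\ne k$, the vector $\mathbf e_k-\mathbf e_j-\mathbf S\mathbf d_{i_ki_j}$ has zero sum and $\ell_1$ norm at most $0.48$. By (17), $\mathbf e_k-\mathbf e_j=\mathbf S\mathbf c$ for some $\mathbf c\in\mathbf d_{i_ki_j}+\frac12\mathcal D$. Hence (6) gives
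$$\mathbf u_k^T(\mathbf a_k-\mathbf a_j)\ge f/5\qquad\forall j\ne k.$$

The filters are independent of $\mathbf X^{(5)}$. By Fact 1(a), with probability at least $1-L^{-4}$ we have $|\mathbf u_k^T\mathbf v^{(5)}[n]|\le r\|\mathbf u_k\|$ for all $k,n$. Comparing the maximizer $\hat n_k$ with $p_k$ then yields
$$(1-s_k[\hat n_k])\frac f5\le\mathbf u_k^T(\mathbf a_k-\mathbf y[\hat n_k])\le2r\|\mathbf u_k\|\le2r\big(1.25\sqrt f+3\nu\big).$$
Since $r/\gamma\le\rho/C_0$ and $\epsilon^2/\gamma^2\le\rho/C_0^2$, we conclude that
$$1-s_k[\hat n_k]\le\frac{5000\,r}{\gamma}+\frac{4.8\cdot10^6\,\epsilon^2}{\gamma^2}\le\rho.$$

*Step 5: probability and cost.* The total failure probability is at most $4L^{-4}\le L^{-2}$.

Only $\mathbf W^2=\tau^2\boldsymbol\Sigma_T^{-1}$ enters the computations, so no matrix square root is needed. Beyond Fact 2, Algorithm 1 costs $O(N(LM^2+M^3))$. Each call of Algorithm 2 involves at most $B^3$ vectors with at most four nonzero entries each, so it costs ${\rm poly}(M,\log L)$. The shortlist makes $O(ML\log L)$ calls, and the remaining steps make $O(B^2)$. The final scan costs $O(NML)$. The total is $L\cdot{\rm poly}(M,\log L)$. ∎

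## References

[1] X. Fu, W.-K. Ma, T.-H. Chan, and J. M. Bioucas-Dias, "Self-dictionary sparse regression for hyperspectral unmixing: Greedy pursuit and pure pixel search are related," *IEEE J. Sel. Topics Signal Process.*, 2015.

[2] E. Esser, M. Möller, S. Osher, G. Sapiro, and J. Xin, "A convex model for nonnegative matrix factorization and dimensionality reduction on physical space," *IEEE Trans. Image Process.*, 2012.

[3] N. Gillis and S. A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2014.

[4] N. Gillis and S. A. Vavasis, "Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization," *SIAM J. Optim.*, 2015.

[5] T. Mizutani, "Ellipsoidal rounding for nonnegative matrix factorization under noisy separability," *J. Mach. Learn. Res.*, 2014.

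[6] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," in *Proc. STOC*, 2012.

[7] G. Barbarino and N. Gillis, "On the robustness of the successive projection algorithm," arXiv:2411.16195.

[8] C.-I Chang and Q. Du, "Estimation of number of spectrally distinct signal sources in hyperspectral imagery," *IEEE Trans. Geosci. Remote Sens.*, 2004.

[9] J. M. Bioucas-Dias and J. M. P. Nascimento, "Hyperspectral subspace identification," *IEEE Trans. Geosci. Remote Sens.*, 2008.

[10] J. Jin, Z. T. Ke, G. Moryoussef, J. Tang, and J. Wang, "Improved algorithm and bounds for successive projection," in *Proc. ICLR*, 2024.

[11] C. Bhattacharyya, R. Kannan, and A. Kumar, "Finding $k$ in latent $k$-polytope," in *Proc. ICML*, 2021.

[12] O. Kuybeda, D. Malah, and M. Barzohar, "Rank estimation and redundancy reduction of high-dimensional noisy signals with preservation of rare vectors," *IEEE Trans. Signal Process.*, 2007.

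[13] B. Even, C. Giraud, and N. Verzelen, "Computation-information gap in high-dimensional clustering," arXiv:2402.18378.

[14] G. Blanchard, A. Carpentier, and M. Gutzeit, "Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$," *Electron. J. Statist.*, 2018.

[15] P.-L. Loh and M. J. Wainwright, "High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity," *Ann. Statist.*, 2012.

[16] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, "Data fission: Splitting a single data point," *J. Amer. Statist. Assoc.*, 2025.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[18] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

[19] L. G. Khachiyan, "Rounding of polytopes in the real number model of computation," *Math. Oper. Res.*, 1996.

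[20] E. G. Gilbert, "An iterative procedure for computing the minimum of a quadratic form on a convex set," *SIAM J. Control*, 1966.

[21] K. L. Clarkson, "Algorithms for polytope covering and approximation," in *Proc. WADS*, 1993.

[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
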